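# Threshold Selection for Total Variation Denoising in Less Than One Solve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total variation (TV) denoising depends on a threshold, and the standard ways of choosing it solve the TV problem on the whole image many times. We show that a near-oracle threshold can be found for a vanishing fraction of the cost of one solve. Our rule reads about $m$ pixels, whatever the size of the image, and solves TV only on random windows. For every two-dimensional image in Gaussian noise of variance $\sigma^2$, the resulting mean squared error is, with high probability, at most $1+\eta$ times that of any threshold $\lambda$, plus a remainder $(\lambda^2+\sigma^2)/m$ up to powers of $\log m$ and $1/\eta$. No smoothness, boundedness or homogeneity of the image is assumed. We also prove that no rule reading $m$ pixels can improve this remainder by more than logarithmic factors. In dimension $d\ge3$ the guarantee holds with $m^{2/d}$ in place of $m$.

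## 1 Introduction

Let $V$ be a $d$-dimensional lattice of $M=N_1\times\dots\times N_d$ pixels, on which an unknown image $f$ is observed in noise:
$$y_x=f_x+\epsilon_x,\qquad \epsilon_x\overset{\rm i.i.d.}{\sim}{\rm N}(0,\sigma^2),\qquad x\in V. \tag{1}$$
The anisotropic form of total variation denoising (Rudin et al., 1992) estimates $f$ by
$$\hat f_\lambda=\hat f_\lambda(y)=\arg\min_u\ \tfrac12\|y-u\|^2+\lambda\|Bu\|_1, \tag{2}$$
where $B$ takes differences across the edges of the lattice and $\|\cdot\|$ is the Euclidean norm. The loss and the risk of the threshold $\lambda$ are
$$\mathcal L_\lambda=\|\hat f_\lambda-f\|^2/M,\qquad \mathcal R_\lambda=\mathbb E\,\mathcal L_\lambda .$$
The *oracle* knows $f$ and minimizes $\mathcal L_\lambda$.

The risk at theoretically chosen thresholds has been studied in depth (Hütter and Rigollet, 2016; Sadhanala et al., 2016; Chatterjee and Goswami, 2021; Zhang, 2026). A user, however, must choose $\lambda$ from the data. The usual tools are Stein's unbiased risk estimate (Stein, 1981; Deledalle et al., 2014; Bellec and Zhang, 2021), cross-validation (Chaudhuri and Chatterjee, 2023) and the coupled bootstrap (Oliveira et al., 2021). Each solves a problem of full size at every candidate threshold. A well-designed grid reduces the number of candidates (Ndiaye et al., 2019), and for $d=1$ the whole solution path is cheap (Liu et al., 2020). The tuning-free estimator of Chatterjee and Goswami (2021) avoids the search, but its guarantee is a worst-case rate and not a comparison with the oracle.

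Sardy and Monajemi (2016) sought near-oracle performance from only two solves. They fit once at a universal threshold, count the connected components ${\rm NCC}(\hat f_\lambda)$ of the fit, and refit at the universal threshold of a component of average size. Their evidence is numerical. It leaves open how much computation is really needed to compete with the oracle. We know of no earlier rule that provably does so, image by image, with a bounded number of solves.

We show that the selection needs no full solve. Given a budget $m$, our rule reads $m$ pixels up to logarithmic factors. For $d=2$, with high probability and for every image, it returns $\hat\lambda$ such that
$$\mathcal L_{\hat\lambda}\le\inf_{\lambda\ge0}\Big\{(1+\eta)\,\mathcal L_\lambda+C_\eta\,\frac{(\lambda^2+\sigma^2)\log^5m}{m}\Big\}. \tag{3}$$
Neither the cost nor the remainder depends on $M$, and the remainder is optimal up to the logarithms. The only full solve is the one that produces $\hat f_{\hat\lambda}$.

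Tuning on a crop does not give such a guarantee, because an arbitrary image may hold most of its loss in a small region, or spread it thinly over very large pieces. We instead enclose each fitted value in nested intervals computed from windows of growing size. We then write the difference between the losses of two thresholds as a sum over scales, in which every term is small enough to be sampled. This is what produces the rate $1/m$ in place of the Monte Carlo rate $1/\sqrt m$.

Several ingredients have precedents.

- The comparison principle for TV is classical (Chambolle, 2005). Louchet and Moisan (2011) study its locality, and Chatterjee and Ghoshal (2026) bound a fitted value from both sides using a surrounding set. Our width estimate is a ball-growing argument, as in Leighton and Rao (1999).
- Sampling a telescoping sum is multilevel Monte Carlo (Giles, 2008). Local exploration is a standard device in sublinear algorithms (Chazelle et al., 2005).
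- We split the noise as in Oliveira et al. (2021), and select by pairwise tests as in Birgé (2006) and Lugosi and Mendelson (2020).

Section 2 derives the intervals from the dual problem. Section 3 gives the rule and its oracle inequality, and Section 4 the lower bound. Section 5 concludes. All proofs are in the appendices. Throughout, $C$ is a constant that depends only on $d$ and may change from line to line.

## 2 Dual formulation and fitting a window

For a box $W\subset V$, let $\hat f^W_\lambda(z)$ solve (2) on $W$ with data $z$. A *flow* on $W$ is an antisymmetric function $w(x,x')$ of neighboring pixels of $W$. Its divergence is $({\rm div}\,w)_x=\sum_{x'}w(x,x')$. By duality, $u=\hat f^W_\lambda(z)$ if and only if some flow satisfies
$$u=z-{\rm div}\,w,\qquad |w|\le\lambda,\qquad w(x,x')=\lambda\ \text{ whenever }u_x>u_{x'}. \tag{4}$$
The rest of the image therefore acts on $W$ only through a flow of at most $\lambda$ along each edge leaving $W$. We consider the two extreme cases.

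**Definition 1** (Bracket). Let $b_W(x)$ be the number of neighbors of $x$ in $V\setminus W$, and put $u_W^\pm=\hat f^W_\lambda(y\pm\lambda b_W)$. The *bracket* of $W$ at $x\in W$ is the interval $[u_W^-(x),u_W^+(x)]$.

All brackets of $W$ come from two ordinary TV solves on $W$.

**Property 1.** The following holds for arbitrary data $y$.

(a) Every bracket at $x$ contains $\hat f_\lambda(x)$ and lies in $[y_x-2d\lambda,\,y_x+2d\lambda]$. If $x\in W\subset W'$, the bracket of $W'$ at $x$ is contained in that of $W$.

(b) If $W$ contains all pixels of $V$ within graph distance $r$ of $x$, where $r\ge1$ is an integer, then
$$u_W^+(x)-u_W^-(x)\le 4d^2\lambda\,\frac{\log(2r+1)}{r}.$$

We also need two consequences of the monotonicity of subgradients. Both are of a classical type (Brézis, 1973).

**Property 2.** For $\lambda,\mu>0$, $s\ge1$ and any vector $\epsilon$,
$$\|\hat f_\mu-\hat f_\lambda\|^2\le(\mu/\lambda-1)\,\langle\hat f_\lambda-y,\ \hat f_\mu-\hat f_\lambda\rangle, \tag{5}$$
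$$\|\hat f_\lambda(f+\epsilon)-f\|\le\|\hat f_{s\lambda}(f+s\epsilon)-f\|\le s\,\|\hat f_\lambda(f+\epsilon)-f\|. \tag{6}$$

By (6), a slight increase of the noise barely changes the loss, provided that the threshold is increased in proportion.

## 3 Threshold selection from a sample of windows

Fix a budget $m\in[2,M]$, parameters $\eta,\delta\in(0,1/2]$ and a grid step $\gamma\in(0,1]$. Put
$$\nu=m^{-1/\max(d,2)},\qquad J=\lfloor\log_2(1/\nu)\rfloor,\qquad \tau=\log\frac m{\gamma\delta}.$$
The grid $\mathcal G$ consists of the thresholds $\sigma\nu(1+\gamma)^k$, $k\ge0$, up to the first one that is at least $\sigma/\nu$. Its size $K$ satisfies $K\le C\tau/\gamma$ and $\log K\le C\tau$.

### 3.1 Comparing two thresholds

Let $\xi\sim{\rm N}(0,\sigma^2I)$ be independent of $y$, and set
$$y'=y+\sqrt\eta\,\xi,\qquad y''=y-\xi/\sqrt\eta,\qquad s=\sqrt{1+\eta}.$$
The vectors $y'$ and $y''$ are independent with mean $f$, and $y'$ has noise level $s\sigma$. We fit on $y'$ and validate on $y''$. The quantities to be compared are
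$$e_\lambda=M^{-1/2}\|\hat f_{s\lambda}(y')-f\|.$$

For $0\le j\le J$, partition $V$ into dyadic cubes of side $2^j$, truncated at the border of the lattice. These are the cubes of *level* $j$. Cubes of different levels are always treated as distinct. The *window* of a cube of level $j$ is the set of pixels within sup-distance $2^j$ of it.

Let $I_j^\lambda(x)$ be the bracket at $x$ of the window of the level-$j$ cube containing $x$, computed with data $y'$ and threshold $s\lambda$. Let $I_{-1}^\lambda(x)=[y'_x-2ds\lambda,\,y'_x+2ds\lambda]$. By Property 1, these intervals shrink as $j$ grows.

**Definition 2** (Score of a cube). For thresholds $\lambda$ and $\mu$, let $D_j(x)$ be the point closest to zero in the interval $I_j^\lambda(x)-I_j^\mu(x)$. Let $S_j(x)$ be the midpoint of $I_j^\lambda(x)+I_j^\mu(x)$. The *score* of a cube $Q$ of level $j$ is
$$X_Q=\sum_{x\in Q}\Big[D_j(x)\{S_j(x)-2y''_x\}-D_{j-1}(x)\{S_{j-1}(x)-2y''_x\}\Big].$$

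Thus $D_j$ is the part of the difference between the two fits that the window can certify. It never exceeds the true difference in absolute value. Where two fits agree, the artificial boundary of a window therefore contributes nothing to the score.

A *sample* contains each cube of each level independently with probability $m/M$. Draw $n_0$ independent samples, where $n_0$ is the smallest odd integer above $8\log(4K^2/\delta)$. Let $T(\lambda,\mu)$ be the median, over the samples, of $m^{-1}\sum_{Q\in{\rm sample}}X_Q$. Note that $T(\mu,\lambda)=-T(\lambda,\mu)$.

**Theorem 3.1.** *For every image $f$, with probability at least $1-3\delta/4$, all $\lambda,\mu\in\mathcal G$ satisfy*
$$\big|T(\lambda,\mu)-(e_\lambda^2-e_\mu^2)\big|\le C\nu\tau^{3/2}\big(\lambda+\mu+\sigma/\sqrt\eta\big)(e_\lambda+e_\mu).$$

The error is proportional to $e_\lambda+e_\mu$, so good thresholds are compared more precisely than poor ones.

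### 3.2 The selection rule

Define
$${\rm pen}(\lambda)=C_0\,\eta^{-3}\tau^5\,\nu^2(\lambda^2+\sigma^2),$$
where $C_0\ge1$ is a sufficiently large constant depending only on $d$. For $d\le2$ we have $\nu^2=1/m$.

> **Algorithm 1.** Threshold selection from sampled windows.
>
> 1. Draw the $n_0$ samples. Read $y$ and generate $\xi$ only on the windows of the sampled cubes.
> 2. For each $\lambda\in\mathcal G$ and each sampled cube, of level $j$ say, compute $I_j^\lambda$ and $I_{j-1}^\lambda$ on that cube.
> 3. Run a knockout tournament on $\mathcal G$ with $\lceil\log_2K\rceil$ rounds. In a match between $\lambda<\mu$, the winner is $\lambda$ if $T(\lambda,\mu)+{\rm pen}(\lambda)-{\rm pen}(\mu)\le0$, and $\mu$ otherwise.
> 4. Return the winner $\hat\lambda$.

The final estimate is $\hat f_{\hat\lambda}(y)$, computed from the original data.

**Theorem 3.2.** *In expectation, Algorithm 1 reads at most $Cm\tau^2$ pixels and solves TV problems with at most $Cm\tau^3/\gamma$ pixels in total. For every lattice and every image $f$, the following holds with probability at least $1-\delta$.*

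*(a) If $\gamma=\nu$, then*
$$\mathcal L_{\hat\lambda}\le\inf_{\lambda\ge0}\big\{(1+C\eta)\,\mathcal L_\lambda+C\,{\rm pen}(\lambda)\big\}.$$

*(b) If $\gamma=\eta^2$, then*
$$\mathcal L_{\hat\lambda}\le\inf_{\lambda\ge0}\Big\{(1+C\eta)\,\mathcal R_\lambda+C\eta\,\sigma^2\,\frac{\mathbb E\,{\rm NCC}(\hat f_\lambda)}M+C\,{\rm pen}(\lambda)\Big\}.$$

Part (a) gives (3) after rescaling $\eta$. Its computational cost for $d=2$ is $m^{3/2}$ up to logarithms. Part (b) lowers this cost to $m/\eta^2$, and in return charges a small multiple of $\sigma^2$ for each connected component.

Suppose that $d=2$ and that the oracle attains the loss $\mathcal L^*$ at $\lambda^*$. For fixed $\eta$, a budget of order $(\lambda^{*2}+\sigma^2)/\mathcal L^*$ then suffices, up to logarithms. The cost of tuning is thus set by the attainable accuracy, however large the image is.

### 3.3 Unknown noise level

The rule accepts any estimate of $\sigma$, even one computed from the same data. An example is the median absolute deviation used by Sardy and Monajemi (2016).

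**Theorem 3.3.** *Let $\hat\sigma$ be a positive function of $y$, rounded to an integer power of $1+\nu$. Run Algorithm 1 with $\hat\sigma$ in place of $\sigma$ and $\delta\nu$ in place of $\delta$. With probability at least $1-C\delta$, either $|\hat\sigma-\sigma|>\sigma/2$, or the bounds (a) and (b) of Theorem 3.2 hold with the additional term $C\eta^{-2}\tau(\hat\sigma-\sigma)^2$.*

### 3.4 Examples

We count TV problems with $M$ pixels in total as one solve. This is conservative for any solver whose time per pixel does not decrease with the size of the problem. Take a cubic lattice, $\eta=1/\log M$ and $\delta=1/M$.

- *Images of bounded variation.* Let $d\ge2$, $m=M^{3/5}$ and $\gamma=\nu$. Selection costs $O(M^{-1/10}\log^3M)$ solves, and the remainder is $O((\lambda^2+\sigma^2)M^{-6/(5d)}\log^8M)$. The minimax rate over bounded variation is $M^{-1/d}$ up to logarithms, and thresholds of logarithmic size attain it to that accuracy (Hütter and Rigollet, 2016; Sadhanala et al., 2016). At such thresholds the remainder is smaller than this rate by a power of $M$.

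- *Images with very small risk.* Let $d=2$, $m=M/\log^6M$ and $\gamma=\eta^2$. Selection costs $O(1/\log M)$ solves. The remainder is $O((\lambda^2+\sigma^2)M^{-1}\log^{14}M)$, which at logarithmic thresholds is the parametric rate up to logarithms.

- *Stripes.* Let $d=2$, and let $f$ be constant along rows and increase steeply from one row to the next. Lemma E.1 below, with $a=N$, shows that with probability at least $0.96$ all thresholds of size $O(\sigma\log M)$ have loss at least of order $\sigma^2/\log^2M$, while $\lambda=\sigma M^{1/8}$ has loss $O(\sigma^2M^{-1/4})$. The universal threshold of a square lattice with at most $M$ pixels is $O(\sigma\log M)$. So the two-step rule of Sardy and Monajemi, with $\sigma$ known, can miss the oracle by a power of $M$. Algorithm 1, with the settings of the first example, attains $O(\sigma^2M^{-1/4})$.

## 4 How many pixels must be read?

We now allow any selection rule. It may be randomized, choose its pixels adaptively, know $\sigma$ and use unlimited computation.

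**Theorem 4.1.** *Let $d=2$, and let $N_1=N_2=N\ge2$ be a power of two. For every $A\ge1$ there is $c>0$ with the following property. Suppose that*
$$c^{-1}\log^4M\le m\le cM/\log^4M,$$
*and that a rule $\hat\lambda$ reads at most $m$ pixels in expectation on every image. Then for some image, with probability at least $1/3$,*
$$\mathcal L_{\hat\lambda}>\inf_{0\le\lambda\le c^{-1}\sigma\log M}\Big\{A\,\mathcal L_\lambda+c\,\frac{\lambda^2+\sigma^2}m\Big\}.$$

The remainder in (3) is therefore optimal up to logarithms. This stays true if the leading constant may be large and the oracle is confined to thresholds of logarithmic size.

## 5 Conclusions

For anisotropic TV denoising, selecting a near-oracle threshold is asymptotically cheaper than computing the estimate once. For two-dimensional images we have determined, up to logarithms, how the accuracy of the selection depends on the number of pixels read.

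We have not optimized the constants or the powers of the logarithms, and we make no claim about speed at present image sizes. Two questions remain open. One is whether $m^{-2/d}$ is the right remainder for $d\ge3$. The other is whether the bound of Theorem 3.2(a) can be reached at the computational cost of part (b).

## Appendix A. Proof of Properties 1 and 2

The case $\lambda=0$ of Property 1 is trivial, so let $\lambda>0$. Let $u=\hat f^W_\lambda(z)$ and $v=\hat f^W_\lambda(z')$, with flows $w$ and $w'$ as in (4). For $t\ge0$ put $U=\{x\in W:u_x-v_x>t\}$.

If $x\in U$ has a neighbor $x'\in W\setminus U$, then $u_x-u_{x'}>v_x-v_{x'}$. Hence $u_x>u_{x'}$ or $v_x<v_{x'}$, and in both cases $w(x,x')\ge w'(x,x')$. Now sum (4) over $U\cap F$, where $F\subset W$ is arbitrary. Internal edges cancel, and we obtain
$$\sum_{U\cap F}(u-v)\le\sum_{U\cap F}(z-z')+2\lambda\,\#\{\text{edges from }U\cap F\text{ to }U\setminus F\}. \tag{7}$$

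*Property 1(a).* Taking $F=W$ and $t=0$ in (7) shows that $z\le z'$ implies $u\le v$. In particular $u_W^-\le u_W^+$.

Let $W\subset W'$, and let $w$ be the flow of $u_{W'}^+$. By (4), the restriction of $u^+_{W'}$ to $W$ solves the problem on $W$ with data
$$y_x+\lambda b_{W'}(x)-\sum_{x'\in W'\setminus W}w(x,x')\ \le\ y_x+\lambda b_W(x).$$
Hence $u_{W'}^+\le u_W^+$ on $W$, and symmetrically $u_{W'}^-\ge u_W^-$. For $W'=V$ both $u^\pm_{W'}$ equal $\hat f_\lambda$. Finally, (4) gives $|u^\pm_W(x)-y_x|\le2d\lambda$, since $x$ has at most $2d$ neighbors in $V$.

*Property 1(b).* Take $u=u_W^+$, $v=u_W^-$ and $0<t<u_x-v_x$. Let $F_i$ be the ball of graph radius $i$ around $x$, and put $n_i=|U\cap F_i|$. For $i<r$ we have $b_W=0$ on $F_i$, so the two data vectors agree there. A pixel at distance $i+1$ from $x$ has at most $d$ neighbors at distance $i$. Thus (7) gives
$$t\,n_i\le2d\lambda\,(n_{i+1}-n_i),\qquad 0\le i<r.$$
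Since $x\in U$, it follows that
$$\Big(1+\frac t{2d\lambda}\Big)^r\le n_r\le(2r+1)^d.$$
By (a), $t/(2d\lambda)\le2$, and $\log(1+q)\ge q/2$ for $q\in[0,2]$. Hence $t\le4d^2\lambda\log(2r+1)/r$.

*Property 2.* The vector $(y-\hat f_\lambda)/\lambda$ is a subgradient of $\|B\cdot\|_1$ at $\hat f_\lambda$. Monotonicity gives
$$\big\langle(y-\hat f_\mu)/\mu-(y-\hat f_\lambda)/\lambda,\ \hat f_\mu-\hat f_\lambda\big\rangle\ge0,$$
and multiplying by $\mu$ yields (5).

For (6), put $h=\hat f_\lambda(f+\epsilon)-f$ and $h_s=\hat f_{s\lambda}(f+s\epsilon)-f$. The corresponding subgradients are $(\epsilon-h)/\lambda$ and $(\epsilon-h_s/s)/\lambda$, so $\langle h-h_s/s,\,h_s-h\rangle\ge0$. Expanding and applying the Cauchy–Schwarz inequality gives $(\|h_s\|-\|h\|)(\|h_s\|-s\|h\|)\le0$. ∎

## Appendix B. Proof of Theorem 3.1

Fix $\lambda,\mu\in\mathcal G$. Put $u=\hat f_{s\lambda}(y')$, $v=\hat f_{s\mu}(y')$ and $\Delta=u-v$. Let $g=|u-f|+|v-f|$ pixelwise, and $\bar g=e_\lambda+e_\mu$. Then $\|g\|\le\sqrt M\,\bar g$ and
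$$M(e_\lambda^2-e_\mu^2)=\langle\Delta,\ u+v-2f\rangle.$$

*Pixelwise bounds.* By Property 1, for $0\le j\le J$ the widths of $I^\lambda_{j-1}(x)$ and $I^\mu_{j-1}(x)$ add up to at most
$$\beta_j=C(\lambda+\mu)\,\tau\,2^{-j}.$$
The intervals $I_j^\lambda-I_j^\mu$ are nested and contain $\Delta$, and the one with $j=-1$ contains $0$. So $D_{-1}=0$, and $D_j$ moves monotonically from $0$ towards $\Delta$ without passing it. At every pixel, therefore,
$$|D_j|\le g,\qquad |\Delta-D_j|\le\beta_j,\qquad|D_j-D_{j-1}|\le\min(\beta_j,g),\qquad\sum_{j=0}^J(D_j-D_{j-1})^2\le g^2. \tag{8}$$
The numbers $S_j$, $S_{j-1}$ and $u+v$ all lie in $I_{j-1}^\lambda+I_{j-1}^\mu$. Hence
$$|S_j-S_{j-1}|\le\beta_j,\qquad|S_j-u-v|\le\beta_j,\qquad|S_j-2f|\le g+\beta_j. \tag{9}$$

*Signal part of the scores.* Write $y''=f+\epsilon''$ and $X_Q=Y_Q-2Z_Q$, where
$$Y_Q=\sum_Q\big[(D_j-D_{j-1})(S_j-2f)+D_{j-1}(S_j-S_{j-1})\big],\qquad Z_Q=\sum_Q(D_j-D_{j-1})\,\epsilon''.$$
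By (8) and (9), each summand of $Y_Q$ is at most $3\beta_jg$ in absolute value. Thus $Y_Q^2\le9\beta_j^2\,2^{jd}\sum_Qg^2$.

For $0\le j\le J$ we have $2^{j(d-2)}/m\le\nu^2$. Indeed, for $d\ge2$ this follows from $2^j\le1/\nu$ and $1/m=\nu^d$, and for $d=1$ from $1/m=\nu^2$. Summing over all cubes of the $J+1\le C\tau$ levels gives
$$\frac1{mM}\sum_QY_Q^2\le C(\lambda+\mu)^2\tau^3\nu^2\bar g^2. \tag{10}$$

*Noise part of the scores.* Condition on $y'$, which determines every $D_j$. The vector $\epsilon''$ is then still white noise, with variance at most $C\sigma^2/\eta$. So $Z_Q$ is centered Gaussian, and by (8) the variances $v_Q$ have sum $v_*\le C\sigma^2\|g\|^2/\eta$. Discard the cubes with $v_Q=0$. Convexity, which needs no independence between cubes, gives
$$\mathbb E\exp\Big(\frac1{4v_*}\sum_QZ_Q^2\Big)\le\sum_Q\frac{v_Q}{v_*}\,\mathbb E\exp\Big(\frac{Z_Q^2}{4v_Q}\Big)=\sqrt2.$$
Also $\langle D_J,\epsilon''\rangle$ is centered Gaussian with variance at most $C\sigma^2\|g\|^2/\eta$. Recall that $1/M\le1/m\le\nu^2$ and $\log(K^2/\delta)\le C\tau$. Outside an event of probability $\delta/(2K^2)$ we therefore have
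$$\frac1{mM}\sum_QZ_Q^2\le\frac{C\sigma^2\tau}\eta\,\nu^2\bar g^2,\qquad\frac{|\langle D_J,\epsilon''\rangle|}M\le C\sigma\sqrt{\tau/\eta}\ \nu\bar g. \tag{11}$$

*Sampling.* Condition on $y'$ and $y''$. The statistic $m^{-1}\sum_{Q\in\rm sample}X_Q$ has variance at most $(mM)^{-1}\sum_QX_Q^2$. Because the scores telescope and $D_{-1}=0$, its mean is
$$\bar T=M^{-1}\langle D_J,\ S_J-2y''\rangle.$$
By Chebyshev's inequality, each sample gives a value within two standard deviations of $\bar T$ with probability at least $3/4$. By Hoeffding's inequality, so does the median, except with probability $e^{-n_0/8}\le\delta/(4K^2)$. With (10) and (11) this gives
$$|T(\lambda,\mu)-\bar T|\le C\nu\tau^{3/2}(\lambda+\mu+\sigma/\sqrt\eta)\,\bar g.$$

*Truncation.* We have
$$M(e_\lambda^2-e_\mu^2-\bar T)=\langle\Delta-D_J,\,u+v-2f\rangle+\langle D_J,\,u+v-S_J\rangle+2\langle D_J,\epsilon''\rangle.$$
By (8) and (9), each of the first two terms is at most $\beta_J\sum_xg_x\le M\beta_J\bar g$ in absolute value. Here $\beta_J\le C(\lambda+\mu)\tau\nu$, since $2^{-J}<2\nu$. The third term is controlled by (11). A union bound over at most $K^2$ pairs completes the proof. ∎

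## Appendix C. Proof of Theorem 3.2

*Cost.* A pixel lies in at most $3^d$ windows of each level. The windows of the sampled cubes therefore have expected total size at most $3^dm(J+1)n_0\le Cm\tau^2$. The brackets of level $j-1$ on a cube use the windows of its children. These lie inside the window of the cube, and their total size obeys the same bound. Each window is solved twice for each of the $K\le C\tau/\gamma$ thresholds. The $K-1$ matches take one pass each over the sampled cubes, which is work of the same order.

*The tournament.* Work on the event of Theorem 3.1. Put $h=\lceil\log_2K\rceil\le C\tau$, $\eta_1=\eta/h$ and $P_\lambda=e_\lambda^2+{\rm pen}(\lambda)$. With $\kappa_\lambda=C\nu\tau^{3/2}(\lambda+\sigma/\sqrt\eta)$, the error in Theorem 3.1 is at most
$$(\kappa_\lambda+\kappa_\mu)(e_\lambda+e_\mu)\le\eta_1(e_\lambda^2+e_\mu^2)+\frac{\kappa_\lambda^2+\kappa_\mu^2}{\eta_1}\le\eta_1(P_\lambda+P_\mu).$$
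The last step holds once $C_0$ is so large that ${\rm pen}(\lambda)\ge\kappa_\lambda^2/\eta_1^2$.

The winner of a match thus has a value of $P$ at most $(1+\eta_1)/(1-\eta_1)\le e^{4\eta_1}$ times that of the loser. By induction over the $h$ rounds,
$$e_{\hat\lambda}^2\le P_{\hat\lambda}\le e^{4\eta}\min_{\mu\in\mathcal G}P_\mu. \tag{12}$$

*Return to the original data.* Put $\ell_\lambda=\mathcal L_\lambda^{1/2}$. Since $y'$ has the law of $f+s\epsilon$, inequality (6) gives
$$\mathbb E\,\ell_\lambda\le\mathbb E\,e_\lambda\le s\,\mathbb E\,\ell_\lambda. \tag{13}$$
The map $y\mapsto\hat f_\lambda(y)$ is a proximal map and hence $1$-Lipschitz. By Gaussian concentration, with probability at least $1-\delta/4$, all $\ell_\lambda$ and $e_\lambda$ with $\lambda\in\mathcal G$ lie within $\omega=C\sigma\sqrt{\tau/M}$ of their means. On this event
$$\ell_{\hat\lambda}\le e_{\hat\lambda}+2\omega,\qquad e_\mu\le s\min(\ell_\mu,\mathcal R_\mu^{1/2})+3\omega\quad(\mu\in\mathcal G).$$
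We use $(p+q)^2\le(1+\eta)p^2+2q^2/\eta$ here and below. Since $\omega^2/\eta\le C\,{\rm pen}(0)$, (12) yields
$$\mathcal L_{\hat\lambda}\le\min_{\mu\in\mathcal G}\big\{(1+C\eta)\min(\mathcal L_\mu,\mathcal R_\mu)+C\,{\rm pen}(\mu)\big\}. \tag{14}$$

*From the grid to all thresholds.* By (5) and $\|y-\hat f_\lambda\|_\infty\le2d\lambda$,
$$|\ell_\mu-\ell_\lambda|\le2d\,|\mu-\lambda|\qquad(\lambda,\mu\ge0). \tag{15}$$
Fix $\lambda\ge0$. We choose $\mu$ in (14) according to three cases.

If $\lambda<\sigma\nu$, take $\mu=\sigma\nu$. Both (a) and (b) follow from (15).

If $\lambda>\sigma/\nu$, take $\mu=\sigma\nu$ again. Then $\mathcal R_\mu\le C\sigma^2\le C\,{\rm pen}(\lambda)$ and ${\rm pen}(\mu)\le{\rm pen}(\lambda)$, which suffices.

Otherwise take $\mu\in\mathcal G\cap[\lambda,(1+\gamma)\lambda]$, so that ${\rm pen}(\mu)\le4\,{\rm pen}(\lambda)$. For (a), inequality (15) gives $\ell_\mu\le\ell_\lambda+2d\nu\lambda$, and $\nu^2\lambda^2/\eta\le{\rm pen}(\lambda)$.

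For (b), put $\Delta=\hat f_\mu-\hat f_\lambda$ and $q=\mu/\lambda-1\in[0,\gamma]$. By (5),
$$\|\Delta\|^2\le q\langle\hat f_\lambda-f,\Delta\rangle-q\langle\epsilon,\Delta\rangle\le\tfrac12\|\Delta\|^2+\tfrac12q^2\|\hat f_\lambda-f\|^2-q\langle\epsilon,\Delta\rangle.$$
The degrees-of-freedom formula of Tibshirani and Taylor (2011) states that $\mathbb E\langle\epsilon,\hat f_\lambda\rangle=\sigma^2\,\mathbb E\,{\rm NCC}(\hat f_\lambda)$. Applied at $\lambda$ and $\mu$, it gives $-\mathbb E\langle\epsilon,\Delta\rangle\le\sigma^2\,\mathbb E\,{\rm NCC}(\hat f_\lambda)$. Hence
$$\mathbb E\|\Delta\|^2\le\gamma^2M\mathcal R_\lambda+2\gamma\sigma^2\,\mathbb E\,{\rm NCC}(\hat f_\lambda).$$
With $\gamma=\eta^2$ we conclude that $\mathcal R_\mu\le(1+C\eta)\mathcal R_\lambda+4\eta\sigma^2\,\mathbb E\,{\rm NCC}(\hat f_\lambda)/M$. ∎

## Appendix D. Proof of Theorem 3.3

At most $C/\nu$ powers of $1+\nu$ lie in $[\sigma/2,3\sigma/2]$. By a union bound it suffices to treat one deterministic value $\tilde\sigma$ in this interval, with failure probability $C\delta\nu$. Replacing $\delta$ by $\delta\nu$ and $\sigma$ by $\tilde\sigma$ changes $\tau$, the penalty and the endpoints of the grid by bounded factors. Put $\zeta=|\tilde\sigma-\sigma|$.

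Now $\xi\sim{\rm N}(0,\tilde\sigma^2I)$. Write $y''=\tilde f+\epsilon''$, where
$$\epsilon''=\epsilon-\frac{\sigma^2}{\tilde\sigma^2}\frac\xi{\sqrt\eta},\qquad\tilde f=f+\Big(\frac{\sigma^2}{\tilde\sigma^2}-1\Big)\frac\xi{\sqrt\eta}.$$
The white noise $\epsilon''$ is independent of $y'$ and has variance at most $C\sigma^2/\eta$.

In Appendix B, the bounds (8)–(10) are deterministic and hold with any vector in place of $f$. The variance bounds behind (11) hold with $\|\Delta\|$ in place of $\|g\|$, and $\Delta$ depends only on $y'$. So Theorem 3.1 and (12) hold with $\tilde f$ in place of $f$ in the definition of $e_\lambda$. Outside an event of probability $\delta\nu$, this replacement changes every $e_\lambda$ by at most $M^{-1/2}\|\tilde f-f\|\le C\zeta\sqrt{\tau/\eta}$.

The noise level of $y'$ is now $s_0\sigma$, where $s_0^2=1+\eta\tilde\sigma^2/\sigma^2$, and $|s/s_0-1|\le5\eta\zeta/(4\sigma)\le1/3$. By (5),
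$$\|\hat f_{s\lambda}(y')-\hat f_{s_0\lambda}(y')\|\le|s/s_0-1|\,\big(\|y'-f\|+\|\hat f_{s_0\lambda}(y')-f\|\big).$$
Combining this with (6) at $s_0$, we replace (13) by
$$\mathbb E\,\ell_\lambda\le(1+C\eta)\,\mathbb E\,e_\lambda+C\zeta,\qquad\mathbb E\,e_\lambda\le(1+C\eta)\,\mathbb E\,\ell_\lambda+C\zeta.$$
The rest of Appendix C applies with $\omega+C\zeta\sqrt{\tau/\eta}$ in place of $\omega$. This adds $C\zeta^2\tau/\eta^2$ to (14). ∎

## Appendix E. Proof of Theorem 4.1

By scaling, take $\sigma=1$. We use a striped patch that calls for a large threshold, and hidden spikes that make a large threshold costly.

Let $a\le N$ be a power of two, and call $\{1,\dots,a\}^2$ the *patch*. Let $Z$ be a set of pairwise nonadjacent pixels, none of them in or next to the patch. Define
$$f^Z(i,j)=\begin{cases}Hj&\text{on the patch},\\ H&\text{on }Z,\\0&\text{elsewhere}.\end{cases}$$
Put $\lambda_0=C_1\log M$, where $C_1$ is a large absolute constant.

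**Lemma E.1.** *Let $f=f^Z$, and let $a$ exceed a suitable absolute constant.*

*(i) For each $\lambda\ge\lambda_0$, with probability at least $0.98$,*
$$M\mathcal L_\lambda\le C\{a^2/\lambda^2+(a+|Z|)\lambda^2\}.$$

*(ii) Let $\lambda_0\le\bar\lambda\le\sqrt a/2$ and $H\ge32\bar\lambda\sqrt{|Z|+1}$. There is an absolute $c_1>0$ such that, with probability at least $0.98$,*
$$M\mathcal L_\lambda\ge c_1a^2/\bar\lambda^2\ \text{ for all }\lambda\le\bar\lambda,\qquad M\mathcal L_\lambda\ge|Z|\bar\lambda^2\ \text{ for all }\lambda\ge\bar\lambda.$$

*Proof of (i).* Let $w$ be a flow with $|w|\le\lambda$ and with $w(x,x')=\lambda$ whenever $f_x>f_{x'}$. By (4), $f=\hat f_\lambda(f+{\rm div}\,w)$. The Lipschitz property then gives $\|\hat f_\lambda-f\|\le\|\epsilon-{\rm div}\,w\|$, as in Oymak and Hassibi (2016). We construct such a flow, first for $Z=\emptyset$. Edges not mentioned below carry no flow.

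The complement of the patch is a disjoint union of $3\log_2(N/a)$ squares. Hütter and Rigollet (2016) prove that on an $n\times n$ lattice the columns of the pseudoinverse $B^\dagger$ have squared norm at most $C\log n$. On each square use the flow $(B^\dagger)^{\sf T}\epsilon$, whose divergence is $\epsilon$ minus its mean on that square. With probability at least $0.99$, all these flows are bounded by $\lambda_0$. The squared norm of the remaining means has expectation $3\log_2(N/a)$.

In a row of the patch, call an interval *good* if all initial partial sums of $\epsilon$ on it lie in $[-\lambda/2,\lambda/2]$. Halve the row recursively until each piece is good or a single pixel. On each piece $I$, the partial sums of $\epsilon$ minus its mean define a flow bounded by $\lambda$. The squared residual on $I$ is $(\sum_I\epsilon)^2/|I|$.

A piece of length $n<a$ has a parent that is not good. By the maximal inequality, this has probability at most $2e^{-\lambda^2/(16n)}$. By Cauchy–Schwarz, the expected squared residual of a row is at most
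$$1+\sum_{n=1,2,4,\dots}\frac an\,\sqrt6\,e^{-\lambda^2/(32n)}\le1+Ca/\lambda^2.$$

On the edges where $f$ jumps, the flow is prescribed. The vertical flows cancel inside the patch, so the divergence of this part is supported on $Ca$ pixels and is bounded by $4\lambda$. For general $Z$, reset the flow on the edges at $Z$. This changes the divergence at no more than $5|Z|$ pixels, by at most $8\lambda$ each. Markov's inequality now gives (i).

*Proof of (ii).* Work on the event $\|\epsilon\|_\infty\le\lambda_0$, which has probability at least $0.99$. Put $h=\hat f_\lambda-f$.

If $\lambda\le\bar\lambda$, then $\|h\|_\infty\le5\bar\lambda<H/2$, so every vertical jump in the patch survives with its sign. In rows $2,\dots,a-1$ the vertical flows in (4) therefore cancel. Every interval $I$ in one of these rows satisfies $|\sum_I(h-\epsilon)|\le2\bar\lambda$.

These rows contain at least $a^2/(8\bar\lambda^2)\ge a/2$ disjoint intervals of length $\lceil\bar\lambda^2\rceil$. Each satisfies $|\sum_I\epsilon|\ge3\sqrt{|I|}$ independently with probability above $0.002$, and in that case $\sum_Ih^2\ge1$. Chebyshev's inequality gives the first bound, with a further failure probability of at most $0.01$.

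Now let $\lambda\ge\bar\lambda$. If some $x\in Z$ has a neighbor $x'$ with $\hat f_\lambda(x')\ge\hat f_\lambda(x)$, then $h_{x'}-h_x\ge H$, and so $\|h\|^2\ge H^2/2$. Otherwise (4) gives $h_x\le\epsilon_x-2\lambda\le-\bar\lambda$ for every $x\in Z$. In both cases $\|h\|^2\ge|Z|\bar\lambda^2$. ∎

*Proof of the theorem.* Put $k=\lfloor M/(40m)\rfloor$, and let $a$ be the power of two in $[\sqrt k\,\lambda_0^2,\,2\sqrt k\,\lambda_0^2)$. We shall choose constants $G,G'\ge1$ and then $c$, in that order, depending only on $A$. Put $\bar\lambda=G\lambda_0$ and $H=32\bar\lambda\sqrt{k+1}$.

For small $c$, the assumption on $m$ makes $k$ as large as we wish and gives
$$M/m\le80k,\qquad a\le C\sqrt c\,k\le k,\qquad a\le N/4,\qquad\bar\lambda\le\sqrt a/2.$$
Let $Z$ be a uniformly random $k$-subset of the $M/4$ pixels $(i,j)$ with $i>N/2$ and $i+j$ even.

Suppose that the theorem fails. Then on every image, with probability above $2/3$, the loss $\mathcal L_{\hat\lambda}$ is at most the infimum in its statement.

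For the image $f^Z$, bound that infimum by its value at $\lambda_0$. By Lemma E.1(i), $M\mathcal L_{\hat\lambda}\le CAk\lambda_0^2$. Choose $G^2>CA$. Part (ii) then forces $\hat\lambda<\bar\lambda$. This happens with probability above $2/3-0.04$, for each value of $Z$.

For the image $f^\emptyset$, bound the infimum by its value at $G'\lambda_0$, which is an admissible threshold for small $c$. Part (i) gives
$$M\mathcal L_{\hat\lambda}\le Ck\lambda_0^2\big(A/G'^2+AG'^2\sqrt c+cG'^2\big).$$
For $G'$ large and then $c$ small, this is less than $c_1k\lambda_0^2/G^2\le c_1a^2/\bar\lambda^2$. Part (ii) then forces $\hat\lambda>\bar\lambda$, again with probability above $2/3-0.04$.

Run the rule on both images with the same noise and the same internal randomness, independent of $Z$. By the last two paragraphs, the outputs differ with probability above $1/4$. But they can differ only if the run on $f^\emptyset$ reads a pixel of $Z$. That run is independent of $Z$, so this has probability at most $m\cdot4k/M\le1/10$. This contradiction proves the theorem. ∎
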